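\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{remarkn}{Remark}

\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\kls}{\hat{k}_{LS}}
\newcommand{\muls}{\hat{\mu}_{LS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}

\begin{document}
\title[Berry-Ess\'een bounds of Vasicek model estimators]{An Elementary Proof of the Berry-Ess\'een Upper Bounds of Vasicek Model Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

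\begin{abstract}
Chen and Cheng gave Berry-Ess\'een upper bounds for the moment estimators and the least squares estimators in the Vasicek model driven by a general Gaussian process. We give a short proof of all four bounds. In the eigenbasis of the covariance of the centered path, the sample variance is a sum of independent random variables, and the classical Berry-Ess\'een inequality applies. The two drift estimators reduce to the sample variance, and the two mean estimators reduce to the terminal value of the noise. No fourth moment theorem, contraction estimate or theorem on ratios is needed. The argument also gives larger exponents.
\end{abstract}

\maketitle

\section{Introduction}

The Vasicek model \cite{Vas} describes a quantity, such as a short-term interest rate, that is pulled towards a long-run level. We study how fast the usual estimators of this level and of the speed of reversion become normal.

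\begin{definition}
Let $k>0$ and $\mu\in\Rnum$. The Vasicek model driven by a continuous centered Gaussian process $G$, with volatility normalized to $1$, is
\begin{equation}\label{sde}
\dif V_t=k(\mu-V_t)\dif t+\dif G_t,\qquad V_0=0.
\end{equation}
\end{definition}

Its solution is
\[
V_t=\mu(1-\me^{-kt})+X_t,\qquad X_t=\int_0^t\me^{-k(t-u)}\dif G_u.
\]
The assumption on the noise is that of Chen and Zhou.

\begin{hypothesis}[\cite{CZ} Hypothesis 1.1]\label{hyp}
There are constants $\beta\in(1/2,1)$, $C_\beta>0$ and $C_\beta'\geq0$ such that $\mE[G_sG_t]=\int_0^s\int_0^t\kappa(u,v)\dif v\dif u$, where
\[
\kappa(u,v)=C_\beta\abs{u-v}^{2\beta-2}+\Psi(u,v),\qquad \abs{\Psi(u,v)}\leq C_\beta'(uv)^{\beta-1}.
\]
\end{hypothesis}

\begin{remarkn}
In \cite{CC,CZ}, $\kappa$ is introduced as the mixed derivative of the covariance, and the hypothesis is used in the integrated form written here; see \cite[Proposition 2.1]{CZ}. Examples include the fractional, subfractional and bifractional Brownian motions with self-similarity index $\beta>1/2$.
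\end{remarkn}

Suppose that $V$ is observed on $[0,T]$, and put $\alpha=C_\beta\Gamma(2\beta-1)k^{-2\beta}$.

\begin{definition}[\cite{CC,Pei}]
The moment estimators are
\[
\hat\mu=\frac1T\int_0^TV_t\dif t,\qquad
\hat k=\Bigl[\frac{S}{C_\beta\Gamma(2\beta-1)}\Bigr]^{-\frac1{2\beta}}=k\Bigl(\frac S\alpha\Bigr)^{-\frac1{2\beta}},
\]
where $S=\frac1T\int_0^T(V_t-\hat\mu)^2\dif t$ is the sample variance. The least squares estimators are
\[
\kls=\frac{V_T\int_0^TV_t\dif t-TJ}{T\int_0^TV_t^2\dif t-(\int_0^TV_t\dif t)^2},\qquad
\muls=\frac{V_T\int_0^TV_t^2\dif t-J\int_0^TV_t\dif t}{V_T\int_0^TV_t\dif t-TJ}.
\]
Here $J=\int_0^TV_t\dif V_t$ is defined through \eqref{sde}, the integral against $G$ being a Skorohod integral.
\end{definition}

Strong consistency and asymptotic normality of these estimators are studied in \cite{Pei}. For $\beta<3/4$ the limiting variances of the drift estimators involve
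\begin{equation}\label{sigma}
\sigma_\beta^2=(4\beta-1)\Bigl[1+\frac{\Gamma(3-4\beta)\Gamma(4\beta-1)}{\Gamma(2\beta)\Gamma(2-2\beta)}\Bigr].
\end{equation}
Chen and Cheng \cite{CC} gave rates in the Kolmogorov distance. For $\hat k$ they rely on the Berry-Ess\'een theorem of \cite{CZ} for the Ornstein-Uhlenbeck process. For $\kls$ and $\muls$ they extend the ratio theorem of Kim and Park \cite{KP} to sums of Wiener-It\^o integrals of order up to three, and estimate the contractions of the kernels. Further ratio theorems were obtained by Es-Sebaiy and Alazemi \cite{EA} and Es-Sebaiy \cite{Es}. Recently Douissi \cite{Dou} treated the moment estimators for fractional Brownian noise in the Wasserstein distance, using the optimal fourth moment theorem and the Carbery-Wright inequality. The rates found there for $S$ and $\hat\mu$ are $T^{2\beta-3/2}$ and $T^{-\beta}$.

We now state the results. Let $Z$ be a standard normal variable with distribution function $\Phi$, and write
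\[
\Delta(F)=\sup_{z\in\Rnum}\abs{\Pro(F\leq z)-\Phi(z)}.
\]

\begin{theorem}\label{thm_k}
Assume Hypothesis \ref{hyp} with $\beta\in(1/2,3/4)$. There is a constant $C$ such that, for all $T>0$,
\begin{align}
\Delta\biggl(\sqrt{\frac{4\beta^2T}{k\sigma_\beta^2}}\,(\hat k-k)\biggr)&\leq\frac{C}{T^{3/2-2\beta}},\label{k_me}\\
\Delta\biggl(\sqrt{\frac{T}{k\sigma_\beta^2}}\,(\kls-k)\biggr)&\leq\frac{C}{T^{3/2-2\beta}}.\label{k_ls}
\end{align}
\end{theorem}

\begin{theorem}\label{thm_mu}
Assume Hypothesis \ref{hyp} with $\beta\in(1/2,1)$, and let $G$ be self-similar with $\mE[G_1^2]=1$. For every $\gamma\in(0,\beta)$ there is a constant $C$ such that, for all $T>0$,
\begin{align}
\Delta\bigl(kT^{1-\beta}(\hat\mu-\mu)\bigr)&\leq\frac{C}{T^{\gamma}},\label{mu_me}\\
\Delta\bigl(kT^{1-\beta}(\muls-\mu)\bigr)&\leq\frac{C}{T^{\gamma}}.\label{mu_ls}
\end{align}
\end{theorem}

The main theorems of \cite{CC} are these four bounds, under the same assumptions, with the respective exponents
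\[
\min\{1/3,\,3/2-2\beta\},\qquad 3/4-\beta,\qquad \beta/2,\qquad (1-\beta)/2.
\]
They are therefore contained in Theorems \ref{thm_k} and \ref{thm_mu}.

The proof is short because the estimators are never expanded into Wiener chaoses. First, $TS$ is kept whole, as the squared $L^2$ norm of the Gaussian path $V-\hat\mu$. One pointwise estimate on the covariance of this path controls the mean of $TS$, its variance and its distance to normality. Second, the least squares estimators are explicit functions of $S$, $\hat\mu$ and $V_T$, so they need no limit theorem of their own. The only normal approximation result that we quote is the classical one for independent summands, and no estimate from \cite{CC,CZ,Pei} is assumed.

Several ingredients are known. Diagonalizing a Gaussian process in this way goes back to Karhunen, Lo\`eve, and Kac and Siegert \cite{KS}. The closest earlier argument is that of Sottinen and Viitasaari \cite{SV}, for the moment estimator in the Langevin equation with stationary-increment noise. They compare the covariance with the stationary one and estimate the variance as we do, and they derive a version of Lemma \ref{lem_square} for centered processes from the fourth moment theorem. Covariance comparisons for more general noises appear in Chen and Li \cite{CL}. For the fractional Ornstein-Uhlenbeck process, identity \eqref{chain} below is due to Hu and Nualart \cite{HN}.

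\section{Preliminary}

Hypothesis \ref{hyp} is in force from now on. The constants $C$, and those implied by $O(\cdot)$, are deterministic and depend only on $k,\mu,\beta,C_\beta,C_\beta'$ and, where they occur, $\gamma$ and $\delta$. Since $\Delta\leq1$, it suffices to consider large $T$. An estimator may be given any value where its denominator vanishes. We write $\norm{\cdot}$ for the norm of $L^2([0,T])$ or $L^2([0,T]^2)$.

The first lemma is the standard perturbation inequality (cf.\ \cite[Lemma 2]{CR}), with a change of scale included.

\begin{lemma}\label{lem_pert}
For random variables $F,F'$ and numbers $a\geq1/2$, $b\geq0$,
\[
\Delta(F')\leq\Delta(F)+\abs{a-1}+b+\Pro(\abs{F'-aF}>b).
\]
\end{lemma}

\begin{proof}
We have $\abs{\partial_a\Phi(z/a)}\leq2\sup_x\abs{x\Phi'(x)}\leq1$ for $a\geq1/2$, so $\Delta(aF)\leq\Delta(F)+\abs{a-1}$. With $p=\Pro(\abs{F'-aF}>b)$,
\[
\Pro(aF\leq z-b)-p\leq\Pro(F'\leq z)\leq\Pro(aF\leq z+b)+p.
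\]
The claim follows because $\Phi$ is $1$-Lipschitz.
\end{proof}

The classical Berry-Ess\'een inequality \cite[Section XVI.5]{Fel} states that, for independent centered variables $\eta_j$ with $D^2=\sum_j\mE\eta_j^2\in(0,\infty)$,
\begin{equation}\label{BE}
\Delta\Bigl(\frac1D\sum_j\eta_j\Bigr)\leq\frac6{D^3}\sum_j\mE\abs{\eta_j}^3.
\end{equation}
It extends from finite sums to series, since the normalized partial sums converge in law.

\begin{lemma}\label{lem_square}
Let $Y$ be a continuous Gaussian process on $[0,T]$ with mean function $m$ and covariance $c\not\equiv0$. Let $\lambda$ be the largest eigenvalue of the integral operator with kernel $c$. Then $Q=\norm{Y}^2$ and its standard deviation $D$ satisfy
\[
0\leq D-\sqrt2\,\norm c\leq\sqrt2\,\norm m^2,\qquad
\Delta\Bigl(\frac{\mE Q-Q}{D}\Bigr)\leq C\,\frac{\lambda+\norm m^2}{D},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
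Take an orthonormal basis of $L^2([0,T])$ consisting of eigenfunctions of the operator. The eigenvalues $\lambda_j\geq0$ satisfy $\sum\lambda_j^2=\norm c^2$. The coordinates $Y_j$ of $Y$ are independent with laws $\mathcal N(m_j,\lambda_j)$, where $\sum m_j^2=\norm m^2$. By Parseval's identity, $\mE Q-Q=\sum\eta_j$, where $\eta_j=\mE Y_j^2-Y_j^2$ has the law of
\[
\lambda_j(1-Z^2)-2m_j\sqrt{\lambda_j}\,Z.
\]
Its variance is $D_j^2=2\lambda_j^2+4\lambda_jm_j^2$, so
\[
\sqrt2\,\lambda_j\leq D_j\leq\sqrt2\,(\lambda_j+m_j^2).
\]
Taking $\ell^2$ norms gives the first claim. Both $\lambda_j$ and $2\abs{m_j}\sqrt{\lambda_j}$ are at most $D_j$, hence $\mE\abs{\eta_j}^3\leq CD_j^3\leq C(\lambda+\norm m^2)D_j^2$. Now apply \eqref{BE}.
\end{proof}

Next we compare the covariance $r(s,t)=\mE[X_sX_t]$ of $V$ with a stationary one. Put
\[
\rho(t)=\frac{C_\beta}{2k}\int_\Rnum\me^{-k\abs{t-x}}\abs x^{2\beta-2}\dif x,\qquad w(t)=(1+\abs t)^{\beta-1}.
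\]
The function $\rho$ is positive and even, and $\rho(0)=\alpha$.

\begin{lemma}\label{lem_cov}
We have $\rho\leq Cw^2$ and
\begin{equation}\label{cov}
\abs{r(s,t)-\rho(t-s)}\leq Cw(s)w(t),\qquad s,t\geq0.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $p\in(0,1)$,
\begin{equation}\label{conv}
\int_\Rnum\me^{-k\abs{t-x}}\abs x^{-p}\dif x\leq C(1+\abs t)^{-p}.
\end{equation}
Indeed, the integral never exceeds $2/(1-p)+2/k$. For $\abs t\geq1$, the region $\abs x\geq\abs t/2$ contributes at most $C\abs t^{-p}$, and its complement at most $C\me^{-k\abs t/2}\abs t^{1-p}$. The choice $p=2-2\beta$ gives $\rho\leq Cw^2$.

By Hypothesis \ref{hyp} and by the substitution $x=v-u$, respectively,
\begin{align*}
r(s,t)&=\int_0^s\int_0^t\me^{-k(s-u)-k(t-v)}\kappa(u,v)\dif v\dif u,\\
\rho(t-s)&=\int_{-\infty}^s\int_{-\infty}^t\me^{-k(s-u)-k(t-v)}C_\beta\abs{u-v}^{2\beta-2}\dif v\dif u.
\end{align*}
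The second integrand is positive, and the regions $u<0$ and $v<0$ contribute $\me^{-ks}\rho(t)$ and $\me^{-kt}\rho(s)$. Both are at most $Cw(s)w(t)$. The contribution of $\Psi$ to the first integral obeys the same bound, by \eqref{conv} with $p=1-\beta$.
\end{proof}

In particular, the Gaussian variables $V_t$ have bounded means and variances, so each of their moments is bounded in $t$. For $\delta\in(0,1)$ define the event
\[
A_\delta=\{V_T^2+\hat\mu^2+S\leq T^\delta\}.
\]
Since $\hat\mu^2+S=\frac1T\int_0^TV_t^2\dif t$, Minkowski's inequality shows that $V_T^2+\hat\mu^2+S$ is bounded in $L^{1/\delta}(\Omega)$. By Markov's inequality,
\begin{equation}\label{good}
\Pro(A_\delta^c)\leq C/T.
\end{equation}

\section{Berry-Ess\'een upper bounds of moment estimators}

We begin with the mean.

\begin{proof}[Proof of formula \eqref{mu_me}]
If $H$ is the self-similarity index, Hypothesis \ref{hyp} gives $t^{2H}=\mE G_t^2\leq Ct^{2\beta}$ for all $t>0$. Hence $H=\beta$, and $T^{-\beta}G_T$ is standard normal. Integrating \eqref{sde} gives
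\begin{equation}\label{mu_id}
kT^{1-\beta}(\hat\mu-\mu)=T^{-\beta}G_T-T^{-\beta}V_T.
\end{equation}
On $A_{\beta-\gamma}$ we have $T^{-\beta}\abs{V_T}\leq T^{-\gamma}$. Apply Lemma \ref{lem_pert} with $a=1$, and \eqref{good}.
\end{proof}

For the drift we first identify the constant \eqref{sigma}.

\begin{lemma}\label{lem_const}
If $\beta<3/4$, then $2\int_\Rnum\rho(t)^2\dif t=\alpha^2\sigma_\beta^2/k$.
\end{lemma}

\begin{proof}
Put $q=2\beta-1\in(0,1/2)$, so that $C_\beta\Gamma(q)=\alpha k^{1+q}$. The Fourier transforms of $\me^{-k\abs x}/(2k)$ and $\me^{-\varepsilon\abs x}\abs x^{q-1}$ are $(k^2+\xi^2)^{-1}$ and $2\Gamma(q)\operatorname{Re}(\varepsilon+i\xi)^{-q}$. Apply Plancherel's theorem to their convolution and let $\varepsilon\downarrow0$. Monotone convergence on the left and dominated convergence on the right give
\[
2\int_\Rnum\rho(t)^2\dif t=\frac4\pi\,\alpha^2k^{2+2q}\cos^2\Bigl(\frac{\pi q}2\Bigr)\int_\Rnum\frac{\abs\xi^{-2q}}{(k^2+\xi^2)^2}\dif\xi.
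\]
The last integral is the beta integral $k^{-3-2q}B(\frac12-q,\frac32+q)=k^{-3-2q}(\frac12+q)\pi/\cos\pi q$. Thus
\[
2\int_\Rnum\rho(t)^2\dif t=\frac{\alpha^2}{k}(4\beta-1)\Bigl(1+\frac1{\cos\pi q}\Bigr).
\]
By $\Gamma(1-x)\Gamma(1+x)=\pi x/\sin\pi x$ at $x=2q$ and $x=q$, the quotient of gamma functions in \eqref{sigma} equals $1/\cos\pi q$.
\end{proof}

The following lemma serves both drift estimators. Put
\[
U=1-\frac S\alpha,\qquad W=\frac{\sqrt{kT}}{\sigma_\beta}\,U,\qquad E=\{\abs U\leq T^{\beta-1}\}.
\]

\begin{lemma}\label{lem_var}
If $\beta<3/4$, then $\Delta(W)+\Pro(E^c)\leq CT^{2\beta-3/2}$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem_square} to $Y_t=V_t-\hat\mu$, for which $Q=TS$. The mean $m$ is the projection of $-\mu\me^{-kt}$ onto the orthogonal complement of the constants, so $\norm m^2\leq\mu^2/(2k)$. The covariance is
\[
c(s,t)=r(s,t)-\bar r(s)-\bar r(t)+\frac1T\int_0^T\bar r(u)\dif u,\qquad \bar r(t)=\frac1T\int_0^Tr(s,t)\dif s.
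\]
On $[0,T]$ we have $T^{\beta-1}\leq2w$, so Lemma \ref{lem_cov} gives
\[
\abs{\bar r(t)}\leq CT^{2\beta-2}+CT^{\beta-1}w(t)\leq CT^{\beta-1}w(t),
\]
and the average of $\bar r$ is $O(T^{2\beta-2})$. Hence centering preserves \eqref{cov}:
\begin{equation}\label{key}
\abs{c(s,t)-\rho(t-s)}\leq Cw(s)w(t),\qquad s,t\in[0,T].
\end{equation}

Let $L=T^{2\beta-1}$. Both $\norm w^2$ and $\int_{-T}^T\rho(t)\dif t$ are $O(L)$. On the diagonal, \eqref{key} gives
\begin{equation}\label{mean}
\mE Q=\int_0^Tc(t,t)\dif t+\norm m^2=\alpha T+O(L).
\end{equation}
The kernel $\rho_T(s,t)=\rho(t-s)$ on $[0,T]^2$ has operator norm at most $\int_{-T}^T\rho(t)\dif t$, by Young's inequality. Also $\norm{c-\rho_T}\leq C\norm w^2=O(L)$ by \eqref{key}. Therefore
\begin{equation}\label{top}
\lambda=O(L).
\end{equation}
Finally, since $\rho(x)^2\leq C\abs x^{4\beta-4}$ and $-2<4\beta-4<-1$,
\[
T\int_\Rnum\rho(x)^2\dif x-\norm{\rho_T}^2=\int_\Rnum\min\{\abs x,T\}\rho(x)^2\dif x=O(L^2).
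\]
Put $D_0=\alpha\sigma_\beta\sqrt{T/k}$. Lemma \ref{lem_const} and $\abs{\sqrt x-\sqrt y}\leq\sqrt{\abs{x-y}}$ yield $\sqrt2\,\norm{\rho_T}=D_0+O(L)$. The first claim of Lemma \ref{lem_square} then gives
\begin{equation}\label{sd}
D=D_0+O(L).
\end{equation}

By \eqref{top}, \eqref{sd} and the second claim of Lemma \ref{lem_square}, the variable $F=(\mE Q-Q)/D$ has $\Delta(F)=O(L/\sqrt T)$. By \eqref{mean} and \eqref{sd},
\[
W=\frac{\alpha T-Q}{D_0}=\frac D{D_0}F+O(L/\sqrt T),\qquad \frac D{D_0}=1+O(L/\sqrt T).
\]
So Lemma \ref{lem_pert} gives $\Delta(W)=O(L/\sqrt T)=O(T^{2\beta-3/2})$. Moreover,
\[
\Pro(E^c)\leq2\Delta(W)+\Pro\bigl(\abs Z>\sqrt k\,T^{\beta-1/2}/\sigma_\beta\bigr),
\]
and the last term decays faster than any power of $T$.
\end{proof}

\begin{proof}[Proof of formula \eqref{k_me}]
On $E$, for large $T$, Taylor's formula gives
\[
\sqrt{\frac{4\beta^2T}{k\sigma_\beta^2}}\,(\hat k-k)=\frac{2\beta\sqrt{kT}}{\sigma_\beta}\Bigl[(1-U)^{-\frac1{2\beta}}-1\Bigr]=W+O(\sqrt T\,U^2)=W+O(T^{2\beta-3/2}).
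\]
Apply Lemmas \ref{lem_pert} and \ref{lem_var}.
\end{proof}

\section{Berry-Ess\'een upper bounds of least squares estimators}

Put $N=(V_T\hat\mu-J)/T$. Substituting $\int_0^TV_t\dif t=T\hat\mu$ and $\int_0^TV_t^2\dif t=T(S+\hat\mu^2)$ in the definitions gives
\begin{equation}\label{ls_id}
\kls=\frac NS,\qquad \muls=\hat\mu+\frac{V_TS}{TN}.
\end{equation}
It remains to see that $N$ is nearly constant.

To evaluate $J$ we recall the basic rules for the Skorohod integral \cite[Chapter 1]{Nua}. Let $\mathfrak H$ be the Hilbert space of $G$, with inner product $\iint f(u)g(v)\kappa(u,v)\dif u\dif v$. The Skorohod integral of a deterministic $h\in\mathfrak H$ is the Wiener integral $I_1(h)$. For $f\in\mathfrak H^{\otimes2}$, the Skorohod integral of $t\mapsto I_1(f(\cdot,t))$ is $I_2(\tilde f)$. Here $\tilde f$ is the symmetrization of $f$, and $I_2$ is the continuous linear map into $L^2(\Omega)$ with $I_2(h\otimes h)=I_1(h)^2-\mE I_1(h)^2$.

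\begin{proposition}\label{prop_N}
For every $\beta\in(1/2,1)$,
\begin{equation}\label{chain}
J=\tfrac12V_T^2-\tau,\qquad\text{where}\quad\tau=\tfrac12r(T,T)+k\int_0^Tr(t,t)\dif t.
\end{equation}
Consequently, if $0<\delta\leq2\beta-1$, then $N=k\alpha+O(T^{2\beta-2})$ on $A_\delta$.
\end{proposition}

\begin{proof}
We have $X_t=I_1(h_t)$ with $h_t(u)=\me^{-k(t-u)}\mathbf 1_{[0,t]}(u)$. Off the diagonal, the symmetrization of $(u,v)\mapsto h_v(u)$ on $[0,T]^2$ is
\[
\tfrac12\me^{-k\abs{u-v}}=\tfrac12h_T(u)h_T(v)+k\int_0^Th_t(u)h_t(v)\dif t.
\]
The Riemann sums of the last integral converge pointwise and boundedly. Since $\kappa$ is integrable on $[0,T]^2$, they also converge in $\mathfrak H^{\otimes2}$. Applying $I_2$, we obtain
\[
\int_0^TX_t\dif G_t=\tfrac12X_T^2+k\int_0^TX_t^2\dif t-\tau.
\]
As $\dif X_t=-kX_t\dif t+\dif G_t$, this says that $\int_0^TX_t\dif X_t=\frac12X_T^2-\tau$. Now $V=g+X$, where $g(t)=\mu(1-\me^{-kt})$ is smooth and deterministic. By ordinary integration by parts, the other terms of $J$ add up to
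\[
\int_0^Tg\dif g+\int_0^Tg\dif X+\int_0^TX\dif g=\tfrac12g(T)^2+g(T)X_T.
\]
This proves \eqref{chain}.

Thus $TN=\tau+V_T\hat\mu-\frac12V_T^2$. By \eqref{cov}, $\tau=k\alpha T+O(T^{2\beta-1})$, and on $A_\delta$ the other two terms are $O(T^\delta)$.
\end{proof}

\begin{proof}[Proof of formula \eqref{k_ls}]
On $E\cap A_{2\beta-1}$, for large $T$, \eqref{ls_id} and Proposition \ref{prop_N} give
\[
\sqrt{\frac T{k\sigma_\beta^2}}\,(\kls-k)=\frac{\sqrt{kT}}{\sigma_\beta}\Bigl[\frac{1+O(T^{2\beta-2})}{1-U}-1\Bigr]=W+O(T^{2\beta-3/2}).
\]
Apply Lemmas \ref{lem_pert} and \ref{lem_var}, and \eqref{good}.
\end{proof}

\begin{proof}[Proof of formula \eqref{mu_ls}]
Let $\delta=\min\{2\beta-1,\frac23(\beta-\gamma)\}$. On $A_\delta$, for large $T$, Proposition \ref{prop_N} gives $N\geq k\alpha/2$. By \eqref{mu_id} and \eqref{ls_id}, on this event
\[
\bigl|kT^{1-\beta}(\muls-\mu)-T^{-\beta}G_T\bigr|=T^{-\beta}\abs{V_T}\,\Bigl|\frac{kS}N-1\Bigr|\leq CT^{3\delta/2-\beta}\leq CT^{-\gamma}.
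\]
Since $T^{-\beta}G_T$ is standard normal, Lemma \ref{lem_pert} and \eqref{good} complete the proof.
\end{proof}

\end{document}
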